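# Data-Driven Safe Controller Synthesis With Unknown Margin: Exact Integral Tests for Sequential Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to certify a control barrier function for an unknown deterministic system when the feasibility margin $\eta$ is not known in advance. Samples are independent and uniform on a box of states and inputs, and the barrier constraint has a known Lipschitz bound $L$. If $\eta$ is known, a constant multiple of $1/\mathcal U(\eta/L)$ samples suffices, where $\mathcal U(r)$ is the probability of a ball of radius $r$ at a vertex. We determine for which nondecreasing $h$ a sound sequential procedure can stop within $h(\ln(L/\eta))/\mathcal U(\eta/L)$ samples as $\eta\to0$.

For procedures that ignore sample locations, such as those based on optimal values, support constraint counts and violation frequencies, the condition is $\int^\infty he^{-h}\,ds<\infty$. For unrestricted procedures it is $\int^\infty h^{-1}e^{-2h}\,ds<\infty$. These conditions are sufficient for every compact convex template of barrier functions and controllers. They are necessary already for one explicit template, provided $L>\sqrt m$, where $m$ is the number of inputs. Thus an iterated logarithm is unavoidable in the worst case. Recording where the support constraints lie halves its coefficient, and no use of the data does better.

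## I. Introduction

A controller for a safety-critical system should come with evidence that it avoids unsafe states. Control barrier functions provide such evidence through inequalities on the one-step dynamics [2]. When the dynamics are unknown, these inequalities must be checked from data; see [3] for a survey.

The scenario approach [4] imposes the inequalities at random points. A Lipschitz bound then turns a sufficiently negative optimal value into a guarantee at all points [5]. This idea underlies the data-driven barrier methods of [6], [7]. Building on the a posteriori bounds of [8], [9], Chen, Shang, Huang and Yin [1] reduced the sample size by using two statistics jointly: the number of support constraints and the violation frequency on validation data.

Their guarantee concerns sample sizes fixed beforehand. However, the sizes needed to pass their test depend on the margin of the unknown system. Section IV of [1] therefore estimates the margin by pilot runs, increases the sizes, and draws new data when the test fails. A fixed-sample guarantee does not cover such choices, as Shang and You point out for their own bound [9, Remark 1]. This raises the question of what an unknown margin must cost.

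In this work, we answer this question for independent uniform sampling on a box. Write $\ln_i$ for the $i$-fold logarithm of $L/\eta$, and measure sample sizes in units of $1/\mathcal U(\eta/L)$. For $L>\sqrt m$, in the worst case over templates and systems and as $\eta\to0$, our integral tests give two thresholds.

- Procedures that ignore sample locations can meet the budget $\ln_2+\,b\ln_3$ if and only if $b>2$. The optimal values alone suffice, so the two statistics of [1] do not move this threshold.
- Unrestricted procedures can meet the budget $\frac12\ln_2+\frac b2\ln_4$ if and only if $b>1$. It suffices to check, before accepting a solution, that the surroundings of the vertices and of recent support constraints are well sampled.

Sequential scenario methods [10], [11] work toward a violation level prescribed in advance, whereas here the required level depends on the system. Iterated-logarithm lower bounds for sequential tests go back to Farrell [12], whose idea of accumulating errors over scales we use. Our first integral is the test of Robbins and Siegmund for sample minima [13], and we show that it constrains every procedure that ignores locations. The dominant role of edges in random coverage of a polytope appears in [14]. Certified Lipschitz optimization with chosen query points is studied in [15], [16]. To our knowledge, the second integral test, the procedure attaining it, and both lower bounds for barrier certification are new.

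Section II formulates the problem, and Section III collects facts about scenario programs. Section IV proves the main results. Section V revisits the numerical test of [1], and Section VI concludes.

## II. Preliminary and Problem Statement

### A. Notations

Norms are Euclidean, and $y_+=\max\{y,0\}$. All sets and maps are Borel. We write $\Pr$ for probability over the samples and any auxiliary randomness. The constant $C$ and the constants in $O(\cdot)$ may depend on the known problem data, but not on the unknown system.

### B. System Model

Consider $x(t+1)=f(x(t),u(t))$, where $f:X\times U\to X$ is unknown. The sets $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ are compact boxes, with $n,m\ge1$. Put $Z=X\times U$ and $D=n+m$, and let $a>0$ be the shortest side of $Z$. The data are $(z_i,f(z_i))$, where $z_1,z_2,\dots$ are independent with the uniform law $\mathbb P$ on $Z$.

Let $B(z,r)$ be the open ball intersected with $Z$. As in [1], define
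$$\mathcal U(r)=\frac{\pi^{D/2}r^D}{2^D\,\Gamma(D/2+1)\,\mathrm{Vol}(Z)} .$$
For $r\le a/2$, counting orthants gives $\mathbb P(B(z,r))\ge\mathcal U(r)$, with equality at vertices. If some coordinate of $z$ is at least $r$ from both ends of its range, then
$$\mathbb P(B(z,r))\ge2\,\mathcal U(r),\tag{1}$$
with equality when $z$ also lies on an edge.

Fix disjoint sets $X_0,X_u\subseteq X$ and a horizon $T$. A closed loop is *safe* if no trajectory from $X_0$ enters $X_u$ within $T$ steps. Let $\mathcal B(q,x)$ and $F(p,x)$ be a polynomial barrier function and a polynomial controller, with coefficient vectors $q$ and $p$.

**Definition 1 (Template).** A *template* is a nonempty compact convex set $\Theta\subset\mathbb R^d$ of parameters $\theta=(\lambda,\gamma,c,q,p)$ such that
$$\mathcal B\le\gamma\text{ on }X_0,\quad \mathcal B\ge\lambda\text{ on }X_u,\quad F(p,X)\subseteq U,\quad c\ge0,\quad\lambda-\gamma\ge cT .$$

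The remaining constraint of [1], [6] is expressed by the *residual*
$$g_f(\theta,z)=\mathcal B(q,f(x,u))-\mathcal B(q,x)+\sum_{i=1}^m\big(u_i-F_i(p,x)\big)-c,$$
which is affine in $\theta$. A system is *admissible* if $g_f(\theta,\cdot)$ is $L$-Lipschitz for all $\theta\in\Theta$.

A parameter is *valid* if $\max_zg_f(\theta,z)<0$. In that case $\mathcal B$ grows by less than $c$ per closed-loop step, so the closed loop is safe. The *margin* of the system is
$$\eta=-\min_{\theta\in\Theta}\max_{z\in Z}g_f(\theta,z).$$

### C. Problem Statement

A *procedure* knows $Z$, $\Theta$ and $L$, reads the data sequentially, and may randomize. After $\mathsf N$ samples it returns a parameter in $\Theta$. If it never returns one, then $\mathsf N=\infty$.

The procedure is *$\beta$-sound* if, on every admissible system, it returns an invalid parameter with probability at most $\beta$. It is *blind* if it depends on the data only through the sampled constraints $g_f(\cdot,z_i)$. Any rule built from optimal values, support constraint counts and violation frequencies is blind, whatever restarts it makes.

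A *budget* is a nondecreasing function $h:[0,\infty)\to[1,\infty)$. Put
$$N_h(\eta)=\frac{h(\ln(L/\eta))}{\mathcal U(\eta/L)} .$$
A procedure *meets $h$ with probability $\alpha$* if there is $\eta_0>0$ such that $\Pr(\mathsf N\le N_h(\eta))\ge\alpha$ for all admissible systems with margin $\eta\in(0,\eta_0]$.

**Problem 1.** Given $0<\beta<\alpha<1$, determine which budgets a $\beta$-sound procedure can meet with probability $\alpha$, and which a blind one can meet.

## III. Scenario Approach using Fixed Sample Sizes

For a finite list $S$ of samples, the scenario program is
$$K(S)=\min_{\theta\in\Theta}\max_{z\in S}g_f(\theta,z).$$
Let $\theta(S)$ be its minimizer of least norm, and call $(K(S),\theta(S))$ the *solution*. The *violation set* is
$$V(S)=\{z:g_f(\theta(S),z)>K(S)\}.$$
We use the conventions $K(\emptyset)=-\infty$ and $V(\emptyset)=Z$. Always $K(S)\le-\eta$ and $S\cap V(S)=\emptyset$.

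The test of [1, Theorem 2] accepts when
$$K(S)+L\,\mathcal U^{-1}(1-\kappa^*)\le0 .\tag{2}$$
Here $\kappa^*$ is determined by $\beta$, the numbers $N$ and $N_0$ of design and validation samples, the number of support constraints, and the violation frequency.

**Definition 2 (Basis).** The *basis* $b(S)$ is the smallest sublist with the same solution as $S$. Ties are broken lexicographically by order of arrival.

Under the non-degeneracy assumption of [1], the basis is the set of support constraints. Our upper bounds do not need that assumption.

Put $k=d+1$. The next two lemmas are standard. Part (c) of the first goes back to Levin [17] and is used for scenario programs in [18].

**Lemma 1.** For an admissible system:

(a) If $b(S)\subseteq S'\subseteq S$, then $S'$ has the same solution and basis as $S$.

(b) $|b(S)|\le k$.

(c) There are points $z_1^*,\dots,z_k^*\in Z$ such that $\max_i g_f(\theta,z_i^*)\ge-\eta$ for all $\theta\in\Theta$.

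*Proof.* Adding constraints cannot decrease $(K,\|\theta\|)$ in lexicographic order, and the optimum in this order is unique. Hence $S'$ has the same solution as $S$. Its basis is chosen from fewer candidates, which still include $b(S)$. This gives (a).

For (b), consider the sets $\{(K,\theta):\theta\in\Theta,\ g_f(\theta,z)\le K\}$ for $z\in S$, together with the convex set of pairs strictly better than the solution. Their intersection is empty. By Helly's theorem, some $d+2$ or fewer already have empty intersection, and the last set must be among them.

For (c), apply Helly's theorem to the compact convex sets $\{\theta\in\Theta:g_f(\theta,z)\le-\eta-\varepsilon\}$, $z\in Z$. Then let $\varepsilon\to0$ and use the compactness of $Z^k$. ∎

A procedure can give its samples artificial arrival times from a Poisson process of rate one. Let $S_\tau$ be the samples that have arrived by time $\tau$. The following splitting argument is from [19].

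**Lemma 2.** Let $\tau\le\tau'$, and let $Q(b)\subseteq Z$ be a set determined by a list $b$. With $Q=Q(b(S_\tau))$,
$$\Pr\big(\mathbb P(Q)\ge\varepsilon,\ Q\cap S_{\tau'}=\emptyset\big)\le4^ke^{-\tau'\varepsilon/2}.$$

*Proof.* Give each sample one of $2k$ colours uniformly at random. By Lemma 1, there are $k$ colours whose samples in $S_\tau$ have basis $b(S_\tau)$. For each of the at most $4^k$ choices of these colours, the other samples up to time $\tau'$ form an independent Poisson process of intensity $\tau'\mathbb P/2$. Take a union bound. ∎

**Remark 1.** If $K(S)\le-Lr$ and $\theta(S)$ is invalid, then $V(S)$ contains a ball of radius $r$. By Lemma 2 with $Q=V$, for $r\le a/2$,
$$\Pr\big(K(S_\tau)\le-Lr,\ \theta(S_\tau)\text{ invalid}\big)\le4^ke^{-\tau\,\mathcal U(r)/2}.\tag{3}$$
Taking $r=\eta/L$ shows that a constant budget suffices when $\eta$ is known.

## IV. Main Results using Sequential Sampling

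### A. Two Integral Tests

For a budget $h$, define
$$\mathcal I_1(h)=\int_0^\infty h(s)e^{-h(s)}\,ds,\qquad \mathcal I_2(h)=\int_0^\infty\frac{e^{-2h(s)}}{h(s)}\,ds .$$

Each proof uses a constant $A>0$ and the scales
$$s_j=Aj\ln j,\qquad r_j=e^{-s_j},\qquad M_j=\lceil\ln^2j\rceil\qquad(j\ge2).$$
They satisfy
$$(j+1)^A\le r_j/r_{j+1}\le(e(j+1))^A.\tag{4}$$

*Block $j$* consists of the $M_j$ radii $r_j(r_{j+1}/r_j)^{i/M_j}$, $0\le i<M_j$. List the radii of all blocks as $\varrho_1>\varrho_2>\cdots$. When $\varrho_\nu$ is in block $j$ and $j\to\infty$,
$$\ln(\varrho_\nu/\varrho_{\nu+1})\sim A/\ln j.\tag{5}$$

**Lemma 3.** For every $A>0$,
$$\mathcal I_1(h)<\infty\iff\sum_jM_je^{-h(s_j)}<\infty,\qquad \mathcal I_2(h)<\infty\iff\sum_je^{-2h(s_j)}<\infty .$$
Each of these four conditions implies $h(s_j)\ge\frac13\ln j$ for large $j$.

*Proof.* The first integral and series dominate the second ones. By monotonicity, convergence of any of the four gives $se^{-2h(s)}/h(s)\to0$ or $je^{-2h(s_j)}\to0$. Either limit implies the last assertion, so we may assume it.

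Replacing $h(s)$ by $\min\{h(s),2\ln(s+e)\}$ changes none of the four conditions. After this replacement, $h(s_j)$ and $s_{j+1}-s_j$ are both of order $\ln j$. Now bound each integrand on $[s_j,s_{j+1}]$ by its endpoint values. ∎

### B. A Procedure That Uses the Locations of Support Constraints

In this subsection take $A=4^{-D-2}/D$. For $\varrho_\nu$ in block $j$, set
$$t_j=\min\{h(s_{j-1}),2\ln j\}-2,\qquad \tau_\nu=t_j/\mathcal U(\varrho_\nu),\qquad S_\nu=S_{\tau_\nu}.$$

> **Algorithm 1: Sequential synthesis with a watch list**
>
> For each block $j=j_0,j_0+1,\dots$:
>
> 1. Reset the *watch list* to the vertices of $Z$.
> 2. For each radius $\varrho_\nu$ of the block, in decreasing order, solve the program for $S_\nu$. Call this *inspection $\nu$*.
> 3. Return $\theta(S_\nu)$ if both tests hold:
>    - **(T1)** $K(S_\nu)+L\varrho_\nu\le0$.
>    - **(T2)** For every $z\in Z$ at distance less than $\sqrt D\,r_j$ from the watch list, $B(z,\varrho_\nu/2)$ contains a point of $S_\nu$.
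> 4. Otherwise add $b(S_\nu)$ to the watch list and move to the next radius.
>
> The *blind version* omits (T2).

The idea is that a dangerous point has only one chance per block to go unnoticed. The first time it could deceive the program, either its surroundings are unsampled or they contain a basis point. In the second case it is watched for the rest of the block.

**Theorem 1.** Let $\Theta$ be any template, and let $\alpha,\beta\in(0,1)$.

(i) If $\mathcal I_1(h)<\infty$, then for large enough $j_0$ the blind version is $\beta$-sound and meets $h$ with probability $\alpha$.

(ii) If $\mathcal I_2(h)<\infty$, the same holds for the full version.

*Proof.* By Lemma 3, we can take $j_0$ so large that $\frac14\ln j\le t_j\le2\ln j$ for $j\ge j_0$. The times $\tau_\nu$ are then increasing. We enlarge $j_0$ as needed, independently of the system. All random objects are defined from the infinite sample stream, whether or not the algorithm has stopped.

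Fix an admissible system. Call block $j$ *early* if $\eta\le Lr_{j+1}/j$. The early blocks form an initial segment, which includes all blocks when $\eta\le0$.

*Step 1: returning in an early block.* For a point $z^*$ from Lemma 1(c), put $B_\nu=B(z^*,(1-1/j)\varrho_\nu)$. Suppose (T1) holds at inspection $\nu$. For one of these $k$ points,
$$g_f(\theta(S_\nu),z^*)\ge-\eta\ge-L\varrho_\nu/j .$$
Lipschitz continuity then gives
$$B_\nu\subseteq V(S_\nu),\qquad\text{and hence}\qquad B_\nu\cap S_\nu=\emptyset .\tag{6}$$
Since $\tau_\nu\mathbb P(B_\nu)\ge t_j(1-1/j)^D\ge t_j-1$, the blind version returns in block $j$ with probability at most
$$p_j=kM_je^{1-t_j}.$$

Now consider the full version. Fix $z^*$, and suppose that the algorithm returns at inspection $\nu$ while (6) holds. By (T2), $z^*$ is at distance at least $\sqrt D\,r_j$ from the watch list, and in particular from every vertex. Some coordinate of $z^*$ is therefore at least $r_j$ from both ends of its range. By (1), we need only consider points $z^*$ for which
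$$\tau_\mu\mathbb P(B_\mu)\ge2t_j-1\quad\text{for every inspection }\mu\text{ of the block}.\tag{7}$$

Let $\iota$ be the first inspection of the block, if there is one, such that
$$B_\iota\subseteq V(S_\iota\setminus B_\iota).$$
By (6), $\iota$ exists and $\iota\le\nu$. We claim that $S_\iota\cap B_\iota=\emptyset$.

Suppose not. Then $\iota<\nu$, and $S_\iota$ contains a point violating the solution for $S_\iota\setminus B_\iota$. These two lists therefore have different solutions. By Lemma 1(a), $b(S_\iota)$ meets $B_\iota$. Thus at inspection $\nu$ the watch list contains a point within $r_j$ of $z^*$, a contradiction.

The balls $B_\mu$ shrink as the times $\tau_\mu$ increase. Consequently, the event $\{\iota=\mu\}$ depends only on arrivals outside $B_\mu$ up to time $\tau_\mu$. It is independent of $S_\mu\cap B_\mu$. By (7),
$$\Pr(\iota\text{ exists and }S_\iota\cap B_\iota=\emptyset)\le\sum_\mu\Pr(\iota=\mu)\,e^{1-2t_j}\le e^{1-2t_j}.$$
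The full version thus returns in block $j$ with probability at most
$$p_j=ke^{1-2t_j}.$$
In each case, Lemma 3 and the corresponding hypothesis give $\sum_jp_j<\infty$.

*Step 2: errors in the other blocks.* Let $J\ge j_0$ be the first block that is not early, so that $\eta/L>r_{J+1}/J$. By (T1) and (3), each inspection in block $j$ returns an invalid parameter with probability at most $4^ke^{-t_j/2}$. We use this bound for $J\le j<J+2+1/A$.

For larger $j$, (4) gives
$$r_{J+1}/r_j\ge j^AJ^{A(j-J-2)}\ge j^AJ .$$
Hence $K(S_\nu)\le-\eta\le-Lj^Ar_j$. Applying (3) with radius $j^Ar_j$ bounds the error at each inspection by $4^k\exp(-j^{AD}/2)$.

The total error probability is therefore at most
$$\sum_{j\ge j_0}p_j+\Big(3+\frac1A\Big)4^k\sup_{j\ge j_0}M_je^{-t_j/2}+4^k\sum_{j\ge j_0}M_je^{-j^{AD}/2}.$$
This bound does not depend on the system and tends to zero as $j_0\to\infty$. Soundness follows.

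*Step 3: meeting the budget.* Fix $j_0$ and let $r=\eta/L$ be small. Choose $\nu$ with $\varrho_\nu\le r<\varrho_{\nu-1}$, and let $j$ be its block. Then $j\to\infty$ as $\eta\to0$, and $\ln(1/r)>s_{j-1}$. By (5) and $2AD<1$, for small $\eta$,
$$\tau_\nu\,\mathcal U(r)\le t_j+1\le h(\ln(1/r))-1 .$$
Chebyshev's inequality gives $\Pr(|S_\nu|>N_h(\eta))\le(t_j+1)\,\mathcal U(r)\to0$. Moreover, (T1) holds surely at inspection $\nu$, because $K(S_\nu)\le-\eta$. This proves (i).

For (ii), fix a maximal $\varrho_\nu/4$-separated subset of $Z$, and call its elements net points. Test (T2) holds if $B(y,\varrho_\nu/4)$ contains a sample for each net point $y$ within $2\sqrt D\,r_j$ of the watch list.

The list consists of the vertices and fewer than $M_j$ bases. By (4), the vertices and each basis contribute $O(j^{AD})$ such net points. Enumerate these, and apply Lemma 2 to each resulting ball with $\varepsilon=4^{-D}\mathcal U(\varrho_\nu)$. Then (T2) fails with probability
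$$O\big(M_j\,j^{AD}e^{-4^{-D}t_j/2}\big)=O\big(M_j\,j^{-4^{-D}/16}\big)\to0 .$$
These estimates are uniform over systems with margin $\eta$, which proves (ii). ∎

### C. Lower Bounds

Assume $L>\sqrt m$. Translate $X$ so that $X=\prod_i[0,a_i]$, and let $\bar u$ be the componentwise largest point of $U$. Put $\Lambda=L-\sqrt m$. Take
$$T=1,\qquad X_0=\{x\in X:x_n=0\},\qquad X_u=\{x\in X:x_n\ge a/8\}.$$
Let $\Theta_0$ be the template with the single element
$$\mathcal B(x)=\Lambda x_n,\qquad F\equiv\bar u,\qquad\gamma=0,\qquad\lambda=c=\Lambda a/8 .$$
With this template a procedure only has to decide when to return. We omit $\theta$ from the residual.

Write $\sigma(u)=\sum_i(u_i-\bar u_i)\le0$, and define the edge segment
$$I=\{(x_1,0,\dots,0,\bar u):0\le x_1\le3a_1/4\}.$$

**Lemma 4.** Let $\psi:Z\to\mathbb R$ be $L$-Lipschitz, with $\psi(z)\le-L\,\mathrm{dist}(z,I)$. With $e_n$ the last coordinate vector, put
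$$f(x,u)=x+\Lambda^{-1}\big(\psi(x,u)-\sigma(u)+c\big)_+\,e_n .$$
Then $f$ maps $Z$ into $X$ and is admissible, with $g_f=\max\{\psi,\sigma-c\}$. If $\psi(x,\bar u)=0$ for some $x\in X_0$, the closed loop is unsafe.

*Proof.* Since $-\sigma(u)\le\sqrt m\,\mathrm{dist}(z,I)$, the displacement is at most $(a/8-\mathrm{dist}(z,I))_+$. Whenever it is positive, the new last coordinate is at most $3a_n/4+a/8<a_n$. Thus $f(z)\in X$.

The formula for $g_f$ follows by substitution, and both functions in the maximum are $L$-Lipschitz. Finally, if $x\in X_0$ and $\psi(x,\bar u)=0$, then $f(x,\bar u)$ has last coordinate $a/8$. ∎

The first lower bound applies to all procedures. It hides a peak at an unknown place on a plateau, then turns the top of that peak into a smaller plateau, and repeats.

**Theorem 2.** Let $L>\sqrt m$, $\Theta=\Theta_0$, $\mathcal I_2(h)=\infty$ and $0<\beta<\alpha<1$. Suppose a procedure meets $h$ with probability $\alpha$. Then on some admissible system it returns an invalid parameter with probability greater than $\beta$. If $n\ge2$, this system can be chosen with an unsafe closed loop.

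*Proof.* Take $A=10$, so that $r_j=j^{-10j}$, and fix a large $j_0$.

*Step 1: a random nested family.* We construct segments $I\supset I_{j_0}\supset I_{j_0+1}\supset\cdots$, where $I_j$ has length $6j^3r_j$. Centre $I_{j_0}$ at $x_1=a_1/2$. Given $I_j$, divide it into $j^3$ equal pieces, choose one uniformly and independently, and centre $I_{j+1}$ at its midpoint. By (4), $I_{j+1}$ has length at most $r_j/j$.

Define
$$\phi_j(z)=-L\max\Big\{r_j+\frac{\mathrm{dist}(z,I_j)}j,\ \mathrm{dist}(z,I_j)\Big\},\qquad \psi_j=\max_{j_0\le i\le j}\phi_i,\qquad\psi_\infty=\sup_j\psi_j .$$
Lemma 4 gives admissible systems $f_j$ and $f_\infty$. The margin of $f_j$ is $Lr_j$.

The function $\psi_\infty$ vanishes at the common point of the segments, so the parameter is invalid for $f_\infty$. If $n\ge2$, the state component of that point lies in $X_0$, and the closed loop of $f_\infty$ is unsafe.

Let $H_j$ be the ball of radius $(1+3/j)r_j$ about the midpoint of $I_{j+1}$. We claim that
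$$f_\infty=f_j\quad\text{outside }H_j .\tag{8}$$
Indeed, for $z\notin H_j$, the distance $\Delta=\mathrm{dist}(z,I_{j+1})$ is at least $(1+2/j)r_j$. Hence $\Delta\ge r_j+\Delta/j$. For $i>j$ we have $\mathrm{dist}(z,I_j)\le\Delta\le\mathrm{dist}(z,I_i)$, and therefore $\phi_i(z)\le-L\Delta\le\phi_j(z)$. This proves (8).

Given $I_j$, the $j^3$ possible balls $H_j$ are disjoint. By the equality case of (1), each has probability
$$w_j=2(1+3/j)^D\,\mathcal U(r_j).$$

*Step 2: the error at one scale.* Run the procedure on all these systems with the same sample points and internal randomness. Denote the stopping counts by $\mathsf N_j$ and $\mathsf N_\infty$. Suppose that it returns with probability at most $\beta$ on every realization of $f_\infty$. Averaging gives $\Pr(\mathsf N_\infty<\infty)\le\beta$.

Let $\mathcal J=\{j>j_0:h(s_j)\le\ln j\}$. The indices with $h(s_j)>\ln j$ contribute at most $\sum j^{-2}$ to the second series in Lemma 3. Thus
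$$\sum_{j\in\mathcal J}e^{-2h(s_j)}=\infty.\tag{9}$$
Put $n_j=\lfloor h(s_j)/\mathcal U(r_j)\rfloor$ and $\bar n_j=\ln j/\mathcal U(r_j)$. For $j\in\mathcal J$ we have $n_j\le\bar n_j$. The limits below are taken along $\mathcal J$.

By (8) and (4),
$$\Pr(\mathsf N_j\le\bar n_{j-1})\le\beta+\bar n_{j-1}w_j=\beta+o(1).$$
Since the procedure meets $h$, the event $G_j=\{\bar n_{j-1}<\mathsf N_j\le n_j\}$ has probability at least $\alpha-\beta-o(1)$.

Let $Y_j$ count the possible balls $H_j$ that contain none of the first $n_j$ samples. Each ball is empty with probability
$$\xi_j=(1-w_j)^{n_j}\ge\tfrac12e^{-2h(s_j)}\ge\tfrac12j^{-2}$$
for large $j$. Given $I_j$, these events are pairwise negatively correlated, since $1-2w_j\le(1-w_j)^2$. The variance of $Y_j$ is therefore at most its mean $j^3\xi_j\ge j/2$. Chebyshev's inequality gives
$$\Pr(Y_j<j^3\xi_j/2)\le8/j .$$

The piece chosen for $I_{j+1}$ is independent of $I_j$, the samples and the run on $f_j$. If $G_j$ occurs and the chosen ball is empty, then (8) gives $\mathsf N_\infty=\mathsf N_j$. Consequently,
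$$\Pr(\bar n_{j-1}<\mathsf N_\infty\le\bar n_j)\ge\mathbb E\big[\mathbf 1_{G_j}Y_j/j^3\big]\ge\tfrac14\big(\alpha-\beta-o(1)\big)e^{-2h(s_j)} .$$

The events on the left are disjoint, while the right-hand sides have infinite sum by (9). This contradiction proves the theorem. ∎

Against blind procedures, one fixed peak at a vertex suffices. Let $v=(0,\bar u)$, and let $f_0$ be the system of Lemma 4 with $\psi(z)=-L\|z-v\|$. Its closed loop is unsafe for every $n\ge1$.

**Theorem 3.** Let $L>\sqrt m$, $\Theta=\Theta_0$ and $\mathcal I_1(h)=\infty$. Every blind procedure that meets $h$ with probability $\alpha$ returns the invalid parameter on $f_0$ with probability at least $\alpha$.

*Proof.* Take $A=1$. All probabilities below refer to the run on $f_0$. Suppose that $\beta=\Pr(\mathsf N<\infty)<\alpha$.

Put $t_j=\max\{h(s_{j+1}),\ln j\}$. Then $\sum_jM_je^{-t_j}=\infty$. Otherwise monotonicity would give $je^{-t_j}\to0$, so $t_j=h(s_{j+1})$ eventually, contrary to Lemma 3. The sum still diverges if we keep only large blocks with $t_j\le2\ln j$.

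For $\varrho_\nu$ in a retained block $j$, define
$$\varepsilon_\nu=\mathcal U(\varrho_\nu),\qquad n_\nu=\lceil t_j/\varepsilon_\nu\rceil,\qquad E_\nu=\{z_1,\dots,z_{n_\nu}\notin B(v,\varrho_\nu)\}.$$
Then $n_\nu\ge N_h(L\varrho_\nu)$ and $\Pr(E_\nu)\sim e^{-t_j}$. In particular, $\sum_\nu\Pr(E_\nu)=\infty$.

*Step 1: on $E_\nu$, the system looks safe.* Put $\bar r=c/L$. For $r<\bar r$, define
$$\omega(\xi)=\big(r^D+(1-(r/\bar r)^D)\,\xi^D\big)^{1/D}\quad(0\le\xi\le\bar r),\qquad\omega(\xi)=\xi\quad(\xi\ge\bar r).$$
This function is increasing and 1-Lipschitz, with $\omega(\xi)\ge\xi$ and $\omega(0)=r$. Lemma 4 with $\psi(z)=-L\omega(\|z-v\|)$ gives a system with margin $Lr$.

Its residual is $g_{f_0}\circ\Omega$, where $\Omega$ moves $z$ along its ray from $v$ to distance $\omega(\|z-v\|)$. For uniform $z$, the density of $\Omega(z)$ relative to $\mathbb P$ is $0$ on $B(v,r)$, is $(1-(r/\bar r)^D)^{-1}$ on the rest of $B(v,\bar r)$, and is $1$ elsewhere.

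Relative to $\mathbb P(\cdot\mid Z\setminus B(v,r))$, this density is $1+O(r^D)$. The relative entropy per sample is therefore $O(r^{2D})$. Take $r=\varrho_\nu$. Since $n_\nu\varrho_\nu^{2D}\to0$, Pinsker's inequality shows that the two laws of $n_\nu$ samples have total variation distance $o(1)$. The procedure is blind and meets $h$, so
$$\Pr(\mathsf N\le n_\nu\mid E_\nu)\ge\alpha-o(1).\tag{10}$$

*Step 2: a second-moment bound.* This is the classical estimate for sample minima; compare [13]. Let $\mu<\nu$ be retained indices, and let $j$ be the block of $\nu$. Put $t=t_j$, $\ell=\nu-\mu$ and $y=\varepsilon_\nu/\varepsilon_\mu$. Since $n_\mu\varepsilon_\nu\le ty+1$,
$$\Pr(E_\mu\cap E_\nu)=\Pr(E_\mu)(1-\varepsilon_\nu)^{n_\nu-n_\mu}\le C\Pr(E_\mu)\Pr(E_\nu)\,e^{ty}.$$

If $y\le1/t$, the last factor is at most $e$. Suppose instead that $y>1/t$. By (5) and $t\ge\ln j$, we have $y\le e^{-c_1\ell/t}$ for a constant $c_1>0$. Hence $c_1\ell<t\ln t\le t^2$, and
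$$\Pr(E_\nu)e^{ty}\le e^{-t(1-y)}\le\exp\Big(-\tfrac12\min\{c_1\ell,\sqrt{c_1\ell}\}\Big).$$
The last expression is summable in $\ell$. Thus every finite sum $Y$ of distinct indicators $\mathbf 1_{E_\nu}$ with $\mathbb EY\ge1$ satisfies
$$\mathbb EY^2\le C(\mathbb EY)^2.\tag{11}$$

*Step 3: conclusion.* Given $\delta>0$, choose an integer $n_*$ such that $G=\{n_*<\mathsf N<\infty\}$ has probability at most $\delta$. Conditioning on $E_\nu$ changes the law of the first $n_*$ samples by at most $n_*\varepsilon_\nu$ in total variation. Hence $\Pr(\mathsf N\le n_*\mid E_\nu)\le\beta+o(1)$.

By (10), $\Pr(G\mid E_\nu)\ge(\alpha-\beta)/2$ for all large retained $\nu$. Form $Y$ from such indices, with $\mathbb EY\ge1$. The Cauchy–Schwarz inequality and (11) give
$$\frac{\alpha-\beta}2\,\mathbb EY\le\mathbb E[Y\mathbf 1_G]\le\sqrt{C\delta}\;\mathbb EY .$$
This is impossible for small $\delta$. ∎

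Theorems 1–3 answer Problem 1 in the worst case over specifications and templates.

**Corollary 1.** Fix $Z$, $L>\sqrt m$ and $0<\beta<\alpha<1$. A budget $h$ can be met with probability $\alpha$, for every specification and template,

- by a $\beta$-sound procedure if and only if $\mathcal I_2(h)<\infty$;
- by a blind $\beta$-sound procedure if and only if $\mathcal I_1(h)<\infty$.

For $h(s)=\frac12\ln s+\frac b2\ln\ln\ln s$, the first condition holds exactly when $b>1$. For $h(s)=\ln s+b\ln\ln s$, the second holds exactly when $b>2$. These are the thresholds stated in the introduction.

**Remark 2.** Every level set of each residual used in Theorems 2 and 3 has probability zero. The scenario programs therefore have a unique solution and, almost surely, exactly one support constraint. So the lower bounds hold under the uniqueness and non-degeneracy assumptions of [1], and with the support count observed in its case study.

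**Remark 3.** The results are asymptotic, and we have not optimized the starting block of Algorithm 1. The lower bounds rely on independent uniform sampling: a designer who chooses the sample points can refine a grid and meet a constant budget. The unsafe examples have horizon one. For $n=1$, Theorem 2 concerns the validity of the certificate only.

## V. Case Study of Repeated Validation

We apply the test of [1] to the unsafe system $f_0$, with the template $\Theta_0$ and the numerical data of that paper:
$$Z=[22.5,26.5]\times[0,1],\quad L=11.63,\quad\beta=0.05,\quad N=140000,\quad N_0=70000 .$$
For one support constraint and no validation violations, [1] reports $\kappa^*=0.9999723$. The corresponding radius is $r=\mathcal U^{-1}(1-\kappa^*)\approx0.012$, which is less than $\bar r\approx0.114$.

**Results with one round.** Suppose all $N+N_0$ samples miss $B(v,r)$, and the largest residual belongs to a design sample. Then there is one support constraint, no validation sample is violated, and (2) holds. By exchangeability, this event has probability
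$$\tfrac23(\kappa^*)^{210000}\approx0.002 .$$
It is consistent with the fixed-sample guarantee of [1].

**Results with restarts.** Keep these sizes, and draw fresh data after every failed test. The probability of certifying $f_0$ then exceeds $0.05$ within thirty rounds and tends to one.

Choosing the sizes by pilot runs does not remove the difficulty. Such a rule is still blind. By Theorem 3, if it meets a constant budget with probability $\alpha$, then it certifies $f_0$ with probability at least $\alpha$.

## VI. Conclusion

For independent uniform sampling on a box and $L>\sqrt m$, we determined which budgets sound barrier certification can meet, in the worst case, when the margin is unknown and tends to zero. Support constraint counts and violation frequencies cannot improve the integral test attained by optimal values alone. The locations of support constraints halve the leading term, and the resulting test is optimal among all procedures. It remains open to find a procedure with this behaviour and good constants at practical margins.
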